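\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Perr}{P_{\mathrm{err}}}

\title{A Short Proof of the Upper Bound on the Rate of Low Density
Stabilizer Codes for the Quantum Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delfosse and Z\'emor showed that, on the quantum erasure channel of
probability $0<p\leq 1/2$, stabilizer codes with generators of weight at
most $m$ can have vanishing decoding error probability only at rates
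$$
R\leq (1-2p)\frac{1-(1-p)^{m-1}}{1-(1-2p)(1-p)^{m-1}}.
$$
Their proof goes through Fano's inequality and the concavity of the mean rank
of a random submatrix. We prove the same bound by counting the errors that a
decoder can correct and by completing a basis. The argument takes about a
page, needs only elementary linear algebra and linearity of expectation, and
gives an inequality valid at every length.
\end{abstract}

\section{Introduction}

The sparse parity checks that make Gallager's LDPC codes \cite{Ga63} easy to
decode have a price: with checks of bounded weight, the achievable rates stay
away from capacity \cite{Ga63,BKLM02}. On the erasure channel the reason is
easy to see. A check that meets no erased position tells the decoder nothing,
and a constant fraction of the checks are wasted in this way.

For stabilizer codes this observation is not enough, because of degeneracy.
A generator whose whole support is erased is itself a harmless error, which
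the decoder has no need to identify. Light generators therefore help as well
as hurt, and the two effects must be compared. Delfosse and Z\'emor
\cite{DZ13} showed that the loss prevails. They proved that if the generators
have weight at most $m$, then every rate achievable on the quantum erasure
channel of probability $0<p\leq 1/2$ satisfies
\begin{equation}\label{eq:DZ}
R\leq (1-2p)\frac{1-(1-p)^{m-1}}{1-(1-2p)(1-p)^{m-1}}.
\end{equation}
For $p<1/2$ this is strictly below the capacity $1-2p$ found by Bennett,
DiVincenzo and Smolin \cite{BDS97}.

Later work has shown that capacity can be approached once the weights are
allowed to grow, either polylogarithmically with the length, for a restricted
range of $p$ \cite{LST19}, or as a function of the gap to capacity alone
\cite{MSTW26,PSZ26}. On the converse side, Mandal, G\"okduman and Pfister
\cite{MGP26} recently derived $R\leq 1-2p$ for stabilizer codes from an area
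theorem; that bound does not involve the weights. We know of no earlier proof
of \eqref{eq:DZ} besides the original one.

The original proof has two substantial parts. The first computes the
conditional entropy of the error coset and applies Fano's inequality. The
second shows that the mean rank of a random submatrix is concave in $p$, by
proving that the rank is submodular and differentiating a polynomial in $n$
variables twice. Our proof needs neither. Its main point is that one choice
of basis compares the two effects above: on average, degeneracy gives back at
most a fraction $p/(1-p)$ of the wasted syndrome bits.

Several ingredients come from elsewhere. Our two lemmas correspond to
Theorem~3.5 and Proposition~A.5 of \cite{DZ13}, and our contribution lies in
their proofs. The count in the first lemma appears in \cite[Section~3.3]{DZ13}
as an informal argument, which we complete directly; for hyperbolic surface
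codes, an entropy-free rank count is carried out in \cite{DZ14}. The second
lemma combines two disjoint erasures, as in the no-cloning argument of
\cite{BDS97}, with the classical notion of an information set. It can be
viewed as a linear case of the standard sampling inequality for submodular
functions \cite{FMV11}, which we do not need to invoke. The final step,
counting zero rows, is the same as in \cite{DZ13}.

\bigskip
Section~\ref{section:background} fixes notation.
Section~\ref{section:bound} contains the whole proof of \eqref{eq:DZ}, which
is Theorem~\ref{theo:main}. In Section~\ref{section:complements} we read off
from the same lemmas the general bound $R\leq 1-2p-D(p)$ of \cite{DZ13}, and
we dispose of the range $p>1/2$.

\section{Background}\label{section:background}

We use the decoding model of \cite{DZ13}, in binary notation.

\subsection{Stabilizer codes}

Up to a phase, a Pauli error on $n$ qubits is a vector $e\in\F_2^{2n}$, with
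two coordinates belonging to each qubit. Its \emph{support} is the set of
qubits whose two coordinates are not both zero, and its \emph{weight} is the
size of its support. The stabilizer group of an $[[n,k]]$ code is a subspace
$S\subset\F_2^{2n}$ of dimension $r=n-k$, and the rate of the code is $k/n$.
A \emph{stabilizer matrix} is an $r\times 2n$ matrix $\HH$ whose rows form a
basis of $S$. Every generating set contains a basis, so if $S$ has generators
of weight at most $m$, we may take all the rows of $\HH$ to have weight at
most $m$.

The \emph{syndrome} of $e$ is $\sigma(e)=\HH e^*\in\F_2^r$, where the column
vector $e^*$ is obtained from $e$ by exchanging the two coordinates of each
qubit. For a set $A$ of qubits, let $\HH_A$ be the submatrix formed by the
$2|A|$ columns belonging to $A$. An error supported in $A$ has its syndrome in
the column space of $\HH_A$. Let $S_A$ be the space of elements of $S$
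supported in $A$, and set
$$
u(A)=r-\rank\HH_A,\qquad s(A)=\dim S_A.
$$
Thus $u(A)$ counts the syndrome bits that are wasted when $A$ is erased, and
$s(A)$ measures the degeneracy inside $A$.

\subsection{The quantum erasure channel}

The channel draws a set $A$ of erased qubits, which contains each qubit
independently with probability $p$. It then draws an error $e$ uniformly among
the $4^{|A|}$ errors supported in $A$. A decoder receives $A$ and $\sigma(e)$
and returns a coset of $S$. It \emph{corrects} $e$ if this coset is $e+S$, and
we write $\Perr$ for the probability that it does not. The decoder may make
random choices: our count of corrected errors applies to each outcome of these
choices, so we treat them as fixed. From now on $\Esp u$ and $\Esp s$ denote
the means of $u(A)$ and $s(A)$ for this random set $A$.

\section{Achievable rates of low density stabilizer codes}
\label{section:bound}

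\subsection{Two lemmas}

The error carries $2pn$ bits on average. The first lemma says that, for
decoding to succeed, nearly all of them must be either revealed by the
syndrome or made irrelevant by degeneracy.

\begin{lemma}\label{lemma:count}
For every stabilizer code, every decoder and every $p\in[0,1]$,
$$
2pn\leq r-\Esp u+\Esp s+4n\Perr .
$$
\end{lemma}

\begin{proof}
Fix $A$. The errors supported in $A$ have at most $2^{r-u(A)}$ different
syndromes. Two corrected errors with the same syndrome differ by an element of
$S_A$. Hence at most $2^{r-u(A)+s(A)}$ of the $4^{|A|}$ equally likely errors
are corrected. Consider the integer
$$
\ell(A)=2|A|-\big(r-u(A)+s(A)\big)\leq 2n.
$$
Either $\ell(A)\leq 0$, or the decoder fails with probability at least $1/2$
given $A$. In both cases $\ell(A)\leq 4n\,\Prob(\text{failure}\mid A)$. Now
average over $A$.
\end{proof}

The second lemma compares the gain $\Esp s$ with the loss $\Esp u$.

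\begin{lemma}\label{lemma:basis}
For every stabilizer code and every $p\in[0,1/2]$,
$$
\Esp s\leq \frac{p}{1-p}\,\Esp u .
$$
\end{lemma}

\begin{proof}
Given $A$, choose a basis of the column space of $\HH_A$ among its columns, and
complete it to a basis of $\F_2^r$ with $u(A)$ further columns of $\HH$. Call
these the \emph{extra} columns; they belong to qubits outside $A$. The $r$
chosen columns form an invertible matrix, so an element of $S$ is determined
by its entries in these columns.

Now form a set $B$ by taking each qubit outside $A$ independently with
probability $p/(1-p)\leq 1$. Among the $r$ chosen columns, an element of $S_B$
can be non-zero only in the extra columns that belong to $B$. So $s(B)$ is at
most the number of such columns, and
$$
\Esp\big[s(B)\mid A\big]\leq \frac{p}{1-p}\,u(A).
$$
Average over $A$. Each qubit lies in $B$ independently with probability
$(1-p)\cdot\frac{p}{1-p}=p$, so $B$ has the same law as $A$ and the left-hand
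side averages to $\Esp s$.
\end{proof}

\subsection{The bound on the rate}

\begin{theo}\label{theo:main}
Let $0<p\leq 1/2$ and $m\geq 1$. For every $[[n,k]]$ stabilizer code with
generators of weight at most $m$, and every decoder on the quantum erasure
channel of probability $p$,
$$
\frac kn\leq
\frac{(1-2p)\big(1-(1-p)^{m-1}\big)+4\Perr}{1-(1-2p)(1-p)^{m-1}}.
$$
In particular, if a family of such codes has rates at least $R$ and vanishing
decoding error probability, then $R$ satisfies \eqref{eq:DZ}.
\end{theo}

\begin{proof}
Each row of $\HH$ has its support disjoint from $A$ with probability at least
$(1-p)^m$, and it then gives a zero row of $\HH_A$. Since $u(A)$ is at least
the number of zero rows of $\HH_A$, we have $\Esp u\geq r(1-p)^m$. By the two
lemmas,
$$
2pn-4n\Perr\;\leq\; r-\frac{1-2p}{1-p}\,\Esp u
\;\leq\; r\big(1-(1-2p)(1-p)^{m-1}\big).
$$
The factor of $r$ on the right is positive. Substitute $r=n-k$ and solve for
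$k/n$.
\end{proof}

This is Theorem~3.8 of \cite{DZ13}, with an explicit error term.

\section{Rank differences and large erasure probabilities}
\label{section:complements}

Nothing in this section is needed for Theorem~\ref{theo:main}. Let $\bar A$ be
the complement of $A$. A combination $x\HH$ of the rows is supported in $A$
exactly when $x\HH_{\bar A}=0$, so that
\begin{equation}\label{eq:kernel}
s(A)=r-\rank\HH_{\bar A}.
\end{equation}

\subsection{The rank difference function}

Following \cite{DZ13}, set
$\Delta(p)=\frac1n\Esp[\rank\HH_{\bar A}-\rank\HH_A]$. The \emph{rank
difference function} $D(p)$ of a sequence of codes is the upper limit of
$\Delta(p)$ along the sequence. These ranks are the dimensions of the
restrictions of $S$ to $\bar A$ and to $A$, so they do not depend on the
choice of generators.

\begin{coro}\label{coro:D}
If a sequence of stabilizer codes has rates tending to $R$ and vanishing
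decoding error probability at erasure probability $p$, then
$$
R\leq 1-2p-D(p).
$$
Moreover, for $p\leq 1/2$ every stabilizer code satisfies
$$
\Delta(p)\geq\frac{1-2p}{1-p}\cdot\frac{r-\Esp[\rank\HH_A]}{n}\geq 0.
$$
\end{coro}

\begin{proof}
By \eqref{eq:kernel} we have $n\Delta(p)=\Esp u-\Esp s$.
Lemma~\ref{lemma:count} therefore reads $\Delta(p)\leq 1-2p-k/n+4\Perr$, and we
take upper limits. The second claim is Lemma~\ref{lemma:basis}.
\end{proof}

These are Theorem~3.5 and Proposition~A.5 of \cite{DZ13}. Together they give
$R\leq 1-2p$ for all stabilizer codes when $p\leq 1/2$.

\subsection{Erasure probabilities above one half}

The restriction $p\leq 1/2$ is left implicit in \cite[Theorem~3.8]{DZ13}. For
$p>1/2$ and $m\geq 2$ the right-hand side of \eqref{eq:DZ} is negative, while a
code with $k=0$ can always be decoded. Apart from these trivial codes, the
restriction excludes nothing, as the following well-known fact shows.

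\begin{prop}
If $k\geq 1$ and $p\geq 1/2$, then every decoder has $\Perr\geq 1/4$.
\end{prop}

\begin{proof}
By \eqref{eq:kernel}, the integer $\ell$ in the proof of
Lemma~\ref{lemma:count} satisfies $\ell(A)+\ell(\bar A)=2k>0$. For $p=1/2$ the
sets $A$ and $\bar A$ have the same law. Hence $\ell(A)\geq 1$ with probability
at least $1/2$, and $\Perr\geq 1/4$.

A decoder for $p>1/2$ yields a decoder for $1/2$ with the same error
probability. Indeed, given $A$ and $\sigma(e)$, form $A'$ by taking each qubit
of $\bar A$ independently with probability $2p-1$, and draw a uniform error
$e'$ supported in $A'$. The pair $(A\cup A',e+e')$ has the law of the channel
of probability $p$. Decode it from $\sigma(e)+\sigma(e')$, and add $e'$ to the
result.
\end{proof}

\section{Concluding Remarks}

\begin{itemize}
\item The weights enter only through the estimate
  $\Esp u\geq\sum_i(1-p)^{w_i}$, where $w_1,\dots,w_r$ are the weights of the
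  rows of $\HH$. Since $w\mapsto(1-p)^w$ is convex, Theorem~\ref{theo:main}
  remains true when $m$ bounds only the average weight of a basis of $S$.

\item In \cite{DZ13}, the two inequalities of Corollary~\ref{coro:D} are also
  combined with an enumeration of trees to obtain refined bounds for surface
  codes, and from these a bound on critical probabilities of hyperbolic
  tilings. We have not reproved these applications. A direct and sharper
  treatment of the percolation bound is given in \cite{DZ14}.

\item Our proof does not improve the asymptotic bound \eqref{eq:DZ}, but it
  shows where there is room. Lemma~\ref{lemma:basis} allows one dimension of
  $S_B$ for every extra column in $B$, although a stabilizer lies in $S_B$ only
  when its whole support does. It would be interesting to turn this into a
  better bound.
\end{itemize}

\end{document}
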